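# Global Analyses of Information-Theoretic Blind Separation Indices for Nonlinear Sources: A Causal Guarantee and a Noncausal Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convolutive mixtures are commonly separated by minimizing an index made of one term per output, such as its marginal entropy, and the log-determinant of the separator. These indices were designed for linear sources. This paper analyzes their global minima when the sources are nonlinear. First, let the mixing process be minimum phase and the separator causal. Then the marginal entropy index, normalized by the leading tap, is valid for all stationary sources of finite variance and entropy rate: every global minimizer separates, provided that at most one source has a Gaussian linear prediction error. Second, no such guarantee exists for noncausal separators. Let the output term be any functional of the law of finitely many consecutive samples, common to the outputs and subject to a scaling rule, a continuity condition, and an entropy-type lower bound. We construct two identifiable sources for which the index has a minimizing sequence that does not separate. Unless the index already fails in this way for i.i.d. sources, the failure is strict: a mixing filter beats every separating or nearly separating filter. For the marginal entropy, one non-minimum-phase zero is enough.**

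***Index Terms*—Blind source separation, contrast function, convolutive mixture, entropy power inequality, minimum phase, nonlinear process.**

## I. Introduction

Blind source separation (BSS) seeks a filter that recovers independent signals from their unknown mixtures. For convolutive mixtures, the natural index to minimize is the mutual information rate of the outputs [4]. It involves the law of entire time series, so practical methods replace each output's entropy rate by a functional of one sample [2], [3] or of a finite block of samples [5]. The one-sample replacement is justified for *linear* sources, that is, filtered independent identically distributed (i.i.d.) sequences.

Ohata and Matsuoka [1] asked whether minimizing such an index still separates sources that are not linear. They derived a condition for local minimality and attributed failures to the temporal whitening that the indices impose. Two questions remain. When is the *global* minimum a separator? If it is not, can a better nonlinearity or a longer block repair the index?

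The global results known to us do not answer these questions. Pham's finite-memory contrasts [4] assume linear or Markovian sources. Nonlinear sources can be extracted one at a time by normalized kurtosis [6], or separated after prewhitening by polyspectra involving all lags [7], but these methods use different indices. For the finite-dimensional analog, independent subspace analysis, sufficient conditions on the sources are given in [8]. The mixing minima of the entropy found in [9] are only local.

This paper shows that the answers depend on causality. For minimum-phase mixing, the causal marginal entropy index needs no model of the temporal dependence. Finite variances, finite entropy rates, and a non-Gaussianity condition suffice (Theorem 1). For noncausal separators, which non-minimum-phase mixing calls for, every finite-block index with a common output term obeying three regularity conditions fails on some identifiable pair of sources (Theorem 2). The conditions hold for marginal and block entropies and for the usual likelihood indices.

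The rest of the paper is arranged as follows. Section II formulates the problem, and Section III defines the indices. Sections IV and V analyze causal and noncausal separators, respectively. Section VI gives an explicit example. Section VII compares the results with earlier ones, and Section VIII concludes.

## II. Mixing Process and the Separator

The sources $s_1,\ldots,s_N$ are real, mutually independent, strictly stationary processes with zero mean and finite variance. The sensor signals and the outputs are

$$\mathbf x(t)=\mathbf A(z)\mathbf s(t),\qquad \mathbf y(t)=\mathbf W(z)\mathbf x(t)=\mathbf C(z)\mathbf s(t),\tag{1}$$

where $\mathbf C\triangleq\mathbf{WA}$.

A filter $w(z)=\sum_t w[t]z^{-t}$ has real taps $w[t]$, whose $\ell^p$ norm is $\|w\|_p$. All filters are *stable*, meaning $\|w\|_1<\infty$. We write $\bar w(z)=w(z^{-1})$. Inside an integral, a filter stands for its response at $z=e^{2\pi\mathrm if}$, and $\int$ is taken over $-1/2\le f<1/2$.

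Let $\mathcal G$ be the set of $N\times N$ filters whose determinant has no zero on the unit circle. It is a group by Wiener's lemma, and we assume $\mathbf A\in\mathcal G$. A filter is *minimum phase* if it and its inverse are both causal and stable. A causal scalar filter is *monic* if $w[0]=1$.

We call $\mathbf W$ *separating* if each row and each column of $\mathbf C$ has exactly one nonzero entry. The distance from separation is measured by the *crosstalk*

$$\chi(\mathbf W)\triangleq\min_\pi\max_i\left(1-\frac{\operatorname{Var}(C_{i\pi(i)}s_{\pi(i)})}{\operatorname{Var}y_i}\right),\tag{2}$$

where $\pi$ ranges over permutations. Since infima over filters need not be attained, we consider minimizing sequences as well as minimizers.

## III. Indices Based on a Finite Block of Each Output

Fix $m\ge1$, and let $F(y)$ be a functional of the law of $Y=(y(1),\ldots,y(m))$. We study

$$J(\mathbf W)\triangleq\sum_{i=1}^N F(y_i)-\int\log|\det\mathbf W|.\tag{3}$$

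With $H$ denoting differential entropy, the main instances are

$$F^{(1)}(Y)=\frac1mH[Y],\qquad F^{(2)}(Y)=\inf_{c>0}\left\{-\frac1mE[\log q(cY)]-\log c\right\},\tag{4}$$

where $q$ is a model density. For $m=1$, these give the indices $I^{(1)}$ and $I^{(2)}$ of [1] up to constants, the latter with a common model density. The infimum over $c$ only optimizes the gain of each output, which does not affect the crosstalk.

Call a zero-mean vector *half-Gaussian* if it has all moments and a nonsingular covariance $\mathbf R$, and is the sum of a Gaussian vector of covariance $\mathbf R/2$ and an independent vector. We require the following of $F$, on half-Gaussian vectors only.

- **(F1)** $F$ is finite, and $F(cY)=F(Y)+\log c$ for $c>0$.
- **(F2)** $F(Y)\ge\frac1{2m}\log\det\mathbf R-c_0$ for some constant $c_0$.
- **(F3)** If $Y_n\to Y$ in law and in all moments, then $F(Y_n)\to F(Y)$.

*Lemma 1:* Let $Y_n\to Y$ in law in $\mathbb R^m$, with bounded moments of order $2m$. Suppose that each $Y_n$ has an independent Gaussian summand of covariance at least $c\mathbf I$, for a fixed $c>0$. Then $H[Y_n]\to H[Y]$.

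*Proof:* The characteristic functions are dominated by a fixed Gaussian function. Hence the densities $p_n$ are uniformly bounded and converge pointwise, and $|p_n\log p_n|\le c'\sqrt{p_n}$. By Schwarz's inequality,

$$\int_{|u|>T}\sqrt{p_n}\,du\le\left(E|Y_n|^{2m}\right)^{1/2}\Big(\int_{|u|>T}|u|^{-2m}du\Big)^{1/2},$$

which is uniformly small for large $T$. Bounded convergence applies on $|u|\le T$. ■

Thus $F^{(1)}$ satisfies (F3). It satisfies (F2) because $H[Y]$ is at least the entropy of the Gaussian summand, and (F1) is immediate.

The functional $F^{(2)}$ also qualifies when $-\log q$ is continuous, grows at most polynomially, and is bounded below by $c|u|^a-c'$ with $a,c>0$. Indeed, $F^{(2)}\ge F^{(1)}$ by Gibbs' inequality. Along a sequence as in (F3), the infimum in (4) can be restricted to a fixed compact interval of gains, on which the expectations converge uniformly.

For causal $\mathbf W$ with $\det\mathbf W[0]\ne0$, we also consider the normalization used in [2] and [10]:

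$$J^+(\mathbf W)\triangleq\sum_{i=1}^NH[y_i(t)]-\log|\det\mathbf W[0]|.\tag{5}$$

By Jensen's formula, (5) coincides with (3), for $F^{(1)}$ and $m=1$, whenever $\mathbf W$ is minimum phase.

## IV. Analysis for Causal Separators

Write $P(X)\triangleq e^{2H[X]}/(2\pi e)$ for the entropy power, with $P(0)=0$. Then $P(X)\le\operatorname{Var}X$, with equality exactly for Gaussian $X$. We use the entropy power inequality [11], [12]: independent variables with finite variances and entropies satisfy

$$P\Big(\sum_jX_j\Big)\ge\sum_jP(X_j),\tag{6}$$

and, for two or more summands, equality forces all of them to be Gaussian.

Two parameters of each source are relevant:

$$\nu_j\triangleq\inf_{w\text{ monic}}P(ws_j(t)),\qquad\sigma_j^2\triangleq\inf_{w\text{ monic}}\operatorname{Var}(ws_j(t)).\tag{7}$$

Conditioning on the past of $s_j$ shows that $H[ws_j(t)]$ is at least the entropy rate of $s_j$. If that rate is finite, then $0<\nu_j\le\sigma_j^2$.

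We call $s_j$ *degenerate* if $\nu_j=\sigma_j^2$. A source whose linear prediction error has a non-Gaussian marginal law is not degenerate. This is because the finite-order prediction errors converge in mean square, and the divergence from a Gaussian law is lower semicontinuous.

One further condition is used, for minimizing sequences only.

- **(R)** There are $c_1,c_2>0$ such that, for every $j$ and every causal $w$, the variable $X=ws_j(t)$ has an independent Gaussian summand of variance $c_1\operatorname{Var}X$ and satisfies $EX^4\le c_2(\operatorname{Var}X)^2$.

*Theorem 1:* Let $\mathbf A$ be minimum phase, and let every source have a finite entropy rate. Consider $J^+$ on all causal $\mathbf W$ with $\det\mathbf W[0]\neq0$.

1. The infimum of $J^+$ equals its infimum over the separating filters.
2. If at most one source is degenerate, every global minimizer is separating.
3. Under (R), the crosstalk tends to zero along every minimizing sequence if and only if at most one source is degenerate.

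*Proof:* Put $X_{ij}=C_{ij}s_j(t)$, $M_{ij}=\sqrt{\nu_j}\,C_{ij}[0]$, and

$$J^*=\tfrac12\sum_j\log(2\pi e\nu_j)+\log|\det\mathbf A[0]|.$$

Since $\mathbf C[0]=\mathbf W[0]\mathbf A[0]$, we have

$$J^+(\mathbf W)-J^*=\frac12\log\frac{\prod_iP(y_i(t))}{(\det\mathbf M)^2}.\tag{8}$$

Step 1) A nonzero causal filter is a scaled and delayed monic filter, so every nonzero $X_{ij}$ has finite entropy. From (6) and (7),

$$P(y_i(t))\ge\sum_jP(X_{ij}),\qquad P(X_{ij})\ge M_{ij}^2,\tag{9}$$

$$\operatorname{Var}X_{ij}\ge(\sigma_j^2/\nu_j)M_{ij}^2.\tag{10}$$

Hadamard's inequality gives $\prod_i\sum_jM_{ij}^2\ge(\det\mathbf M)^2$, so (8) is nonnegative. It approaches zero for $\mathbf W=\operatorname{diag}(w_j)\mathbf A^{-1}$ when the $w_j$ approach the infima $\nu_j$. This proves part 1.

Step 2) At a minimizer, all the inequalities (9) are equalities. Suppose that row $i$ has at least two nonzero terms. Each of them is then Gaussian, so $0<\operatorname{Var}X_{ij}=P(X_{ij})=M_{ij}^2$. By (10), the corresponding sources are all degenerate, contrary to the assumption. Each row therefore has one nonzero term. These terms lie in different columns because $\det\mathbf M\ne0$. This proves part 2.

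Step 3) Take a minimizing sequence, and scale each output to unit variance. This changes neither $J^+$ nor $\chi$. By (R), $c_1\le P(y_i(t))\le1$. Since (8) tends to zero, the gaps in (9) tend to zero, and $|\det\mathbf M|$ stays away from zero.

By the fourth-moment bound, every subsequence has a further one along which $\mathbf M$, the laws of the $X_{ij}$, and their variances converge. The entropy powers converge too, by Lemma 1, or by $P\le\operatorname{Var}$ when the variance vanishes in the limit. A nonzero limit has positive entropy power. The limits satisfy (10), satisfy (9) with equality, and have $\det\mathbf M\ne0$. If at most one source is degenerate, Step 2 applies to them, and hence $\chi\to0$.

Conversely, let two sources be degenerate. Pass them through monic filters approaching the infima $\sigma_j^2$, scale the results to unit variance, and rotate this pair by $45^\circ$. The two outputs have $P\le1$, while the corresponding block of $\mathbf M$ has determinant tending to one. Treat the other sources as in Step 1. Then (8) tends to zero, although $\chi=1/2$. ■

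The theorem also holds with more sensors than sources, provided that $\mathbf A$ is causal and has a causal stable left inverse. This is the generic situation for finite impulse response (FIR) channels with one extra sensor [13]. The sensors and the sources then have the same linear past, so the prediction error covariance of $\mathbf x$ is $\boldsymbol\Sigma=\mathbf A[0]\operatorname{diag}(\sigma_j^2)\mathbf A[0]^T$. If $\log|\det\mathbf W[0]|$ in (5) is replaced by $\frac12\log\det(\mathbf W[0]\boldsymbol\Sigma\mathbf W[0]^T)$, then (8) holds with another constant, and the proof is unchanged.

## V. Analysis for Noncausal Separators

### A. Class of Sources and the Main Theorem

We use processes of the form

$$y=g+\sum_kb_k(z)e_k,\tag{11}$$

with finitely many, mutually independent terms. The process $g$ is Gaussian with a continuous spectrum. Each $e_k$ is i.i.d., and $e_k(t)$ is the difference of two independent Poisson variables of mean $\lambda_k/2$. We call $\lambda_k>0$ a *rate* and the sum in (11) the *Poisson part*.

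The odd cumulants of $y$ vanish, and for even $p\ge4$,

$$\operatorname{cum}(y(t_1),\ldots,y(t_p))=\sum_k\lambda_k\sum_t\prod_{l=1}^pb_k[t_l-t].\tag{12}$$

We require the spectrum $\Phi_y$ to be everywhere positive, and define the Poisson share

$$r_y(f)\triangleq\sum_k\lambda_k|b_k(f)|^2/\Phi_y(f).$$

Let $\mathcal Y_\rho$ be the class of such processes with $r_y\le\rho$ at all frequencies. The blocks of a process in $\mathcal Y_{1/2}$ are half-Gaussian. For $0\le\rho\le1/2$, put

$$\Lambda(y)\triangleq F(y)-\frac12\int\log\Phi_y,\qquad L(\rho)\triangleq\inf_{y\in\mathcal Y_\rho}\Lambda(y).\tag{13}$$

By (F1), $\Lambda$ is scale invariant. The function $L$ is nonincreasing, and $L(0)$ is the best value for Gaussian processes.

We call $F$ *sensitive* if $L(\rho)<L(0)$ for some $\rho<1/4$. The entropy $F^{(1)}$ is sensitive for every $m$: Gaussian processes have $\Lambda\ge\frac12\log2\pi e$, whereas non-Gaussian i.i.d. processes have $\Lambda<\frac12\log2\pi e$.

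*Theorem 2:* Let $N=2$ and $m\ge1$, and let $F$ satisfy (F1)–(F3). There are independent sources $s_1,s_2\in\mathcal Y_{1/2}$ with the following properties for every $\mathbf A\in\mathcal G$.

1. The sources are identifiable: every $\mathbf W\in\mathcal G$ with independent outputs is separating.
2. If $F$ is sensitive, there is $\varepsilon>0$ such that, for all $\mathbf W\in\mathcal G$,
$$\chi(\mathbf W)\le\varepsilon\quad\Longrightarrow\quad J(\mathbf W)\ge\inf_{\mathcal G}J+\varepsilon.\tag{14}$$
3. If $F$ is not sensitive, the sources are i.i.d. and non-Gaussian, and $J$ has a minimizing sequence in $\mathcal G$ with $\chi=1/2$.

The main construction starts from a process that $F$ rates as nearly the best in $\mathcal Y_\rho$ and hides it in two sources. A mixing filter reproduces it at both outputs. A filter acting on one source must give up either some of the Poisson share or some of the log-determinant.

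### B. Comparison of Two Processes

Let $y\in\mathcal Y_{1/2}$ have unit variance and block covariance $\mathbf R$. The determinant of $\mathbf R$ is the product of the prediction error variances of orders $1,\ldots,m-1$. Each is at least $\exp\int\log\Phi_y$, by the Szegő–Kolmogorov formula. With (F2), this gives

$$\log\det\mathbf R\ge(m-1)\int\log\Phi_y,\qquad\Lambda(y)\ge-\frac1{2m}\int\log\Phi_y-c_0\ge-c_0.\tag{15}$$

Hence $L$ is finite, and an upper bound on $\Lambda(y)$ keeps $\det\mathbf R$ away from zero.

*Lemma 2:* Let $y_n,y_n'\in\mathcal Y_{1/2}$ be built on one fixed list of rates, with filters $b_{kn},b_{kn}'$ (possibly zero) and block covariances $\mathbf R_n,\mathbf R_n'$. Suppose that $y_n$ has unit variance and that $\Lambda(y_n)$ is bounded above. If $\mathbf R_n-\mathbf R_n'\to\mathbf O$ and $\|b_{kn}-b_{kn}'\|_\infty\to0$ for every $k$, then $F(y_n)-F(y_n')\to0$.

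*Proof:* The filters are bounded in $\ell^2$, so $\|b_{kn}-b_{kn}'\|_p\to0$ for every $p>2$. By (12) and Hölder's inequality, the cumulants of order $p$ of both blocks are bounded by $c^p$ for a fixed $c$, and their differences tend to zero.

Every subsequence therefore has a further one along which the two moment generating functions converge everywhere to a common limit. The two blocks then converge to the same vector, in law and in all moments. Its covariance is nonsingular by (15). It is half-Gaussian, since the summands complementary to the Gaussian halves are tight. Now apply (F3). ■

Call $y\in\mathcal Y_\rho$ *regular* if it has unit variance, $r_y>0$ everywhere, and $\Phi_y=|d|^2$ for an FIR filter $d$. For $\rho>0$, any member of $\mathcal Y_\rho$ can be made regular with arbitrarily small changes in $\Lambda$ and $\int r_y$. First add a small independent i.i.d. process of share $\rho$. Then add a small Gaussian process that makes the spectrum a trigonometric polynomial, and rescale. The Fejér–Riesz theorem supplies $d$, and Lemma 2 controls $F$.

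### C. Sources Coded by a Chirp

Consider the real, stable all-pass filter

$$a_n(z)\triangleq\exp\big(n(z-z^{-1})/2\big).$$

Its taps are the Bessel functions of integer order evaluated at $n$. These are bounded by $|n|^{-1/3}$, uniformly in the order [14]. Since $a_n^k=a_{kn}$,

$$\|a_n^k\|_\infty\le|n|^{-1/3}\quad\text{for every integer }k\ne0.\tag{16}$$

Define

$$p_1(\omega)=\frac{1+\omega}2,\qquad p_2(\omega)=\frac{\omega^2(1-\omega)}2,\qquad h_l(z)=p_l(a_n(z)).$$

Then $|h_1|^2+|h_2|^2=1$ on the unit circle.

For a unit vector $\mathbf c\in\mathbb C^2$, put $p_{\mathbf c}=\sqrt2(c_1p_1+c_2p_2)$. The mean of $|p_{\mathbf c}|^2$ over $|\omega|=1$ is one. A polynomial of constant modulus on the circle is a monomial, and $p_{\mathbf c}$ is never a monomial. By Schwarz's inequality and compactness, there is an absolute constant $\gamma<1$ such that

$$\operatorname{mean}|p_{\mathbf c}|\le\gamma\quad\text{for all unit }\mathbf c.\tag{17}$$

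Fix $\rho<1/4$ and a process $y^0\in\mathcal Y_\rho$ with spectrum one and share $r$. Form a process $u$ from $y^0$ by halving every rate, doubling every filter $b_k$, and resetting the Gaussian part so that the spectrum is again one.

Let $u_1,\ldots,u_4$ be independent copies of $u$, with Poisson parts $v_1,\ldots,v_4$. Each $v_l$ has spectrum $2r$. The average of any two of them has the law of the Poisson part of $y^0$. The *coded sources* are

$$s_1=h_1u_1+h_2u_2,\qquad s_2=\bar h_1u_3-\bar h_2u_4.\tag{18}$$

They depend on $n$, are independent, and have spectrum one and share $2r\le1/2$.

The next lemma limits what can be obtained from essentially one coded source.

*Lemma 3:* Let $n\to\infty$ along any sequence. Suppose that $y_n=w_ns_1+w_n's_2$ has unit variance and a positive spectrum, that $\Lambda(y_n)$ is bounded above, and that $\min(\|w_n\|_2,\|w_n'\|_2)\to0$. Then, for large $n$, there are $y_n'\in\mathcal Y_\rho$ and $\Delta_n\ge0$ such that

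$$\Lambda(y_n)=\Lambda(y_n')+\frac{\Delta_n}2+o(1),\qquad\int r_{y_n'}\le\gamma\int r+\sqrt{\Delta_n}.\tag{19}$$

*Proof:* Since $u$ is symmetric, $s_2$ has the law of $s_1$ with $n$ replaced by $-n$. We may therefore assume $\|w_n'\|_2\to0$. Drop the subscript $n$, write $\Phi=|w|^2+|w'|^2$, and fix $0<\tau<1$.

Step 1) We construct a smoothing kernel that nearly preserves the large taps. Let $T$ consist of $0,\ldots,m-1$ and all $t$ at which $|(wh_l)[t]|>\tau$ for $l=1$ or $2$. Since $\|wh_1\|_2^2+\|wh_2\|_2^2\le1$, we have $|T|\le m+\tau^{-2}$. Put

$$S=\{f:\ |1-e^{2\pi\mathrm itf}|\le\tau\text{ for all }t\in T\}.$$

Divide the torus containing $(tf)_{t\in T}$ into cubes of side $1/\lceil2\pi/\tau\rceil$. A translate of the preimage of any cube lies in $S$. Hence $S$ has measure $|S|\ge1/B$, where $B=\lceil2\pi/\tau\rceil^{m+\tau^{-2}}$.

Let $K$ be the circular convolution of $1_S/|S|$ with itself. It is an even probability density. Its Fourier coefficients satisfy

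$$0\le K[t]\le1,\qquad K[t]\ge1-2\tau\ \ (t\in T),\qquad\sum_tK[t]=\frac1{|S|}\le B.\tag{20}$$

Write $\langle\psi\rangle$ for the convolution of $K$ with a function $\psi$ of frequency, evaluated at $f$. This operation multiplies the $t$th tap by $K[t]$.

Step 2) The kernel averages out the chirp. By (16) and (20), $|\langle a_n^k\rangle|\le Bn^{-1/3}$ for $k\ne0$. Consequently, $\langle\phi(a_n)\rangle$ tends to the mean of $\phi$ for every trigonometric polynomial $\phi$, uniformly in $f$ and $w$.

By uniform approximation, the convergence extends uniformly to any compact family of continuous functions $\phi$. For $n\ge n(\tau)$, we thus have

$$\langle|p_{\mathbf c}(a_n)|^2\rangle\le(1+\tau)^2,\qquad\langle|p_{\mathbf c}(a_n)|\rangle\le(1+\tau)\gamma\tag{21}$$

for all $f$ and all unit $\mathbf c$.

Step 3) Define

$$\alpha_l=\frac{\langle wh_l\rangle}{1+\tau},\qquad\Phi'=\langle\Phi\rangle,\qquad\delta=\log\Phi'-\langle\log\Phi\rangle\ge0.$$

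Fix $f$, and put $\psi=\Phi/\Phi'(f)$, so that $\langle\psi\rangle=1$. The elementary inequality

$$(\sqrt x-1)^2\le x-1-\log x\tag{22}$$

gives $\langle(\sqrt\psi-1)^2\rangle\le\delta$.

Choose $\mathbf c$ so that $c_1\alpha_1+c_2\alpha_2=(|\alpha_1|^2+|\alpha_2|^2)^{1/2}$ at $f$. Since $|w|^2\le\Phi$,

$$\left(\frac{2(|\alpha_1|^2+|\alpha_2|^2)}{\Phi'}\right)^{1/2}\le\frac{\langle\sqrt\psi\,|p_{\mathbf c}(a_n)|\rangle}{1+\tau}\le\min\{1,\ \gamma+\sqrt\delta\}.\tag{23}$$

The bound $1$ follows from Schwarz's inequality and (21). The other bound follows in the same way after writing $\sqrt\psi=1+(\sqrt\psi-1)$.

Step 4) Let $y'$ have Poisson part $\alpha_1v_1+\alpha_2v_2$ and total spectrum $\Phi'$. By (23), such a process exists, and

$$r_{y'}\le r\min\{1,\gamma+\sqrt\delta\}^2\le\min\{r,\ \gamma r+\sqrt\delta\}.$$

Thus $y'\in\mathcal Y_\rho$. Put $\Delta=\int\delta=\int\log\Phi'-\int\log\Phi$. Since $\int\sqrt\delta\le\sqrt\Delta$, the inequality in (19) follows.

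By (20) and the definition of $T$, we have $\|wh_l-\alpha_l\|_\infty\le3\tau$, and the block covariances of $y$ and $y'$ differ by at most $2\tau$ in each entry. Convolution with the fixed filters inside $v_l$ multiplies the first bound by a constant. The taps coming from $s_2$ are $O(\|w'\|_2)$ in $y$ and zero in $y'$.

Now let $\tau\to0$ slowly enough that $n\ge n(\tau)$. Lemma 2 gives $F(y)-F(y')\to0$, which is the equality in (19). ■

### D. Proof of Theorem 2

As $\mathbf W$ ranges over $\mathcal G$, so does $\mathbf C$. We may therefore take $\mathbf A=\mathbf I$. For sources in $\mathcal Y_{1/2}$, all outputs belong to $\mathcal Y_{1/2}$. After adding a constant independent of $\mathbf W$, we can write (3) as

$$J(\mathbf W)=\Lambda(y_1)+\Lambda(y_2)-\frac12\int\log(1-|\theta|^2)\ge\Lambda(y_1)+\Lambda(y_2),\tag{24}$$

where $\theta(f)$ is the coherence of the two outputs. Steps 1–3 construct the sources in three exhaustive cases, and Step 4 proves identifiability.

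Step 1) Suppose that $F$ is not sensitive. Take two i.i.d. sources of the form (11), with unit variance and share $1/5$. All outputs lie in $\mathcal Y_{1/5}$, so $J\ge2L(1/5)=2L(0)$.

Let $\mathbf W$ be a $45^\circ$ rotation multiplied by $d\,a_n$, where $d$ is FIR, has unit $\ell^2$ norm, and has no zero on the circle. Then $\chi=1/2$ and $\theta=0$. By (16) and Lemma 2, $J$ tends to twice the value of $\Lambda$ at the Gaussian process of spectrum $|d|^2$. A suitable $d$ brings this arbitrarily close to $2L(0)$. This proves part 3.

From now on, $F$ is sensitive. Since $L$ is monotone, we can choose a continuity point $\rho\in(0,1/4)$ with $L(\rho)<L(0)$. Define the least average share needed for near-optimality:

$$r^*\triangleq\lim_{\xi\downarrow0}\ \inf\left\{\int r_y:\ y\in\mathcal Y_\rho,\ \Lambda(y)\le L(\rho)+\xi\right\}.\tag{25}$$

Step 2) Suppose that $r^*=0$. In this case one source can supply both outputs. Choose $\rho_1\in(\rho,1/4)$ with

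$$L(\rho_1)+L(0)>2L(\rho).\tag{26}$$

For a regular $y\in\mathcal Y_\rho$, put $\theta=r_y/\rho_1$. Let $s_1$ have the Poisson part of $y$ and spectrum $(1+\theta)\Phi_y/2$. Its share is $2\rho_1\theta/(1+\theta)\le\rho_1$. Let $s_2$ be Gaussian with spectrum $(1-\theta)\Phi_y/2$.

The outputs $s_1\pm s_2$ each have the law of $y$, and their coherence is $\theta$. Their index is therefore

$$2\Lambda(y)-\frac12\int\log(1-\theta^2).$$

Since $\theta\le\rho/\rho_1<1$ and $r^*=0$, this can be made arbitrarily close to $2L(\rho)$. Fix $y$ so that it is below the left side of (26).

Now consider any sequence of filters with $\chi\to0$ and $J$ bounded above, and scale the outputs to unit variance. The output dominated by $s_1$ lies in $\mathcal Y_{\rho_1}$, so its $\Lambda$ is at least $L(\rho_1)$. The Poisson part of the other output has vanishing variance. Comparing that output with the Gaussian process of the same spectrum, Lemma 2 gives $\Lambda\ge L(0)-o(1)$. Hence

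$$\liminf J\ge L(\rho_1)+L(0)>\inf_{\mathcal G}J,$$

and (14) holds for some $\varepsilon>0$.

Step 3) Suppose that $r^*>0$, and put $\eta=(1-\gamma)r^*/4$. Choose $\xi>0$ so that $6\xi\le\eta^2$ and

$$y'\in\mathcal Y_\rho,\quad\Lambda(y')\le L(\rho)+3\xi\quad\Longrightarrow\quad\int r_{y'}\ge r^*-\eta.\tag{27}$$

Choose a regular $y\in\mathcal Y_\rho$ with $\Lambda(y)<L(\rho)+\xi$ and $\int r_y<r^*+\eta$. Write $\Phi_y=|d|^2$, and build the coded sources (18) from $y^0=d^{-1}y$, whose share is $r=r_y$.

We first exhibit a good mixing filter:

$$\mathbf W_n=d\begin{bmatrix}\bar h_1&-h_2\\ \bar h_2&h_1\end{bmatrix}.\tag{28}$$

The matrix factor is unitary on the circle, so the outputs have spectrum $|d|^2$ and zero coherence. They are

$$\begin{aligned}y_1&=d\left(h_1\bar h_1u_1+h_2\bar h_2u_4+\bar h_1h_2(u_2-u_3)\right),\\ y_2&=d\left(h_2\bar h_2u_2+h_1\bar h_1u_3+h_1\bar h_2(u_1-u_4)\right).\end{aligned}$$

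As Laurent polynomials in $a_n$, the filters $h_l\bar h_l$ have constant term $1/2$, and the cross products have constant term zero. By (16), the taps of all the other terms vanish uniformly.

The Poisson parts $d(v_1+v_4)/2$ and $d(v_2+v_3)/2$ have the law of the Poisson part of $y$. Lemma 2 therefore gives

$$J(\mathbf W_n)\to2\Lambda(y)<2L(\rho)+2\xi.\tag{29}$$

Next, we claim that for all large $n$, every output drawing a fraction at least $1-1/n$ of its variance from one source has $\Lambda>L(\rho)+2\xi$. Otherwise, Lemma 3 applies along a subsequence and eventually gives

$$\Lambda(y_n')+\Delta_n/2\le L(\rho)+3\xi.$$

Since $\Lambda(y_n')\ge L(\rho)$, we have $\Delta_n\le6\xi\le\eta^2$. Then (27) and (19) imply

$$r^*-\eta\le\int r_{y_n'}\le\gamma(r^*+\eta)+\eta.$$

This gives $(1-\gamma)r^*\le3\eta$, contradicting the choice of $\eta$.

By the claim and (24), every filter with $\chi\le1/n$ has $J>2L(\rho)+4\xi$. Fixing a large $n$ and using (29), we obtain (14) with $\varepsilon=\min(1/n,2\xi)$. This completes part 2.

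Step 4) In all three constructions, $r_{s_1}>0$ everywhere. Suppose that $y_1$ and $y_2$ are independent. Let $j(k)$ denote the source containing the term $b_ke_k$. The multilinear form of (12) gives

$$0=\sum_t\operatorname{cum}\big(y_1(0),y_1(0),y_2(t),y_2(t)\big)=\sum_k\lambda_k\|C_{1j(k)}b_k\|_2^2\,\|C_{2j(k)}b_k\|_2^2.$$

Hence $C_{11}C_{21}b_k=0$ for every term of $s_1$. These $b_k$ have no common zero, so $C_{11}C_{21}=0$ at every frequency. The vanishing of the cross-spectrum then gives $C_{12}C_{22}=0$.

At each frequency, the invertible matrix $\mathbf C$ is thus diagonal or antidiagonal. By continuity, the same alternative holds on the whole circle. This proves part 1. ■

## VI. Example

The sources in Theorem 2 depend on $F$, and its margin $\varepsilon$ is not explicit. For the marginal entropy ($F^{(1)}$ with $m=1$), a much smaller construction gives an explicit crosstalk level. Let

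$$s_j=\mu\,b_j(z)e_j+g_j,\qquad b_1(z)=\frac{z^2(1+z^{-1})^4}{16},\qquad b_2(z)=b_1(-z).\tag{30}$$

Here the $e_j$ are i.i.d. equiprobable signs, $g_j$ is Gaussian with spectrum $1-\mu^2|b_j|^2$, and all four processes are independent. The sources are white, and the responses of $b_1,b_2$ are $\cos^4\pi f$ and $\sin^4\pi f$. Take

$$\mathbf A(z)=\frac12\begin{bmatrix}1+z^{-1}&1-z^{-1}\\1-z^{-1}&1+z^{-1}\end{bmatrix}.\tag{31}$$

This filter is unitary on the circle. Its determinant $z^{-1}$ has a single non-minimum-phase zero, at infinity.

*Theorem 3:* For (30) and (31) with sufficiently small $\mu>0$, the marginal entropy index satisfies

$$J(\mathbf I)<\inf\{J(\mathbf W):\ \mathbf W\in\mathcal G,\ \chi(\mathbf W)\le0.03\}.$$

Thus the index prefers the unprocessed sensor signals, whose crosstalk is $1/2$, to the output of every separating filter.

*Proof:* Step 1) A unit-variance output sample has the form $X=\mu Z+G$. Here $G$ is Gaussian, and $Z$ is an independent sum of signs with coefficients $c_t$ satisfying $\sum c_t^2\le1$. Put $Q=\sum c_t^4$.

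Let $Z'$ be an independent Gaussian variable with the variance of $Z$. The generating function of the Hermite polynomials gives

$$E\,\mathrm{He}_k(X)=\mu^kE(Z+\mathrm iZ')^k.$$

This is zero for $k=1,2,3$ and equals $-2\mu^4Q$ for $k=4$. By Khintchine's inequality, its modulus is at most $(2\mu\sqrt k)^k$. The density of $X$ relative to the standard Gaussian law is therefore

$$1-\mu^4Q\,\mathrm{He}_4/12+O(\mu^5)$$

in Gaussian mean square, uniformly in the coefficients.

The function $(1+x)\log(1+x)-x$ lies between $0$ and $x^2$ and is asymptotic to $x^2/2$ at zero. Uniform integrability of the squares then yields, uniformly,

$$H[X]=\tfrac12\log2\pi e-\mu^8\left(Q^2/12+o(1)\right).\tag{32}$$

Step 2) Direct calculation gives

$$\beta\triangleq\|b_j\|_4^4=\frac{1810}{16^4},\qquad\beta'\triangleq\|A_{11}b_1\|_4^4=\|A_{12}b_2\|_4^4=\frac{21252}{32^4}.$$

The first sensor has $Q=2\beta'$. Hence

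$$J(\mathbf I)\le\log2\pi e-\mu^8\left(4\beta'^2/12+o(1)\right).\tag{33}$$

Step 3) Let $y=ws_1+w's_2$ have unit variance, with $\|w'\|_2^2\le0.03$. The other assignment of sources is symmetric. Put $\Delta=-\int\log\Phi_y\ge0$, so that $\Lambda(y)=H[y(t)]+\Delta/2$. If $\Delta\ge\mu$, then (32) gives $\Lambda(y)\ge\frac12\log2\pi e$ for small $\mu$.

Otherwise, $\int(\sqrt{\Phi_y}-1)^2\le\mu$ by (22). By Parseval's identity, $\|wb_1\|_4^4$ is the squared $L^2$ norm of the self-convolution of the response $wb_1$. It cannot decrease when that response is replaced by its majorant $\sqrt{\Phi_y}\,b_1$. Therefore $\|wb_1\|_4\le\beta^{1/4}+\sqrt\mu$.

Also, $\|w'b_2\|_4^4\le\|w'\|_2^4\le0.0009$. Thus $Q\le\beta+0.0009+o(1)$. By (24) and (32), every $\mathbf W$ with $\chi\le0.03$ satisfies

$$J(\mathbf W)\ge\log2\pi e-\mu^8\left(2(\beta+0.0009)^2/12+o(1)\right),\tag{34}$$

uniformly in $\mathbf W$. Since $\beta+0.0009<0.0286<\sqrt2\,\beta'$, comparison of (33) and (34) proves the theorem. ■

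## VII. Discussion

The sources (30) have finite entropy rates and satisfy (R). Being white and marginally non-Gaussian, they are not degenerate. Suppose that they reach the sensors through any minimum-phase channel. By Theorem 1, every minimizing sequence of the causal index has crosstalk tending to zero. By Theorem 3 and the group property of $\mathcal G$, every minimizing sequence of the noncausal index eventually has crosstalk above $0.03$. Both indices reward temporal whitening. Whitening, which is blamed in [1], is therefore not by itself the cause of global failure.

The difference lies in the normalization. The argument combining (6) with Hadamard's inequality is due to Pham for instantaneous mixtures (see [11]), and the use of (6) in deconvolution goes back to Donoho [17]. It survives arbitrary temporal dependence in Theorem 1 because taking the leading tap respects both sums and products. The geometric mean $\exp\int\log|w|$ respects only products. In (31), every entry has geometric mean $1/2$, but the determinant has geometric mean one, twice what Hadamard's bound would allow.

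Minimum-phase mixtures can also be separated in two stages, by linear prediction followed by instantaneous separation [13]. The point of Theorem 1 is that the single information-theoretic index is itself valid without linearity.

The proof of Theorem 2 draws on two ideas from elsewhere. The kernel in Lemma 3 is the Bohr-set smoothing of additive combinatorics [15]. The constant $\gamma<1$ expresses an advantage of unit vectors over unimodular scalars, as in Grothendieck's inequality [16]. A row of (28) can match the fluctuating gains of two codes while keeping a constant norm, and a scalar filter cannot.

Theorem 2 does not conflict with [6] or [7], whose criteria are not of the form (3). It also does not cover different functionals at different outputs, or functionals violating (F2), such as unbounded kurtosis contrasts and conditional entropies. All our results concern population indices and their infima. They do not assert that a gradient algorithm reaches those infima.

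## VIII. Conclusion

We have analyzed the global minima of the conventional BSS indices for nonlinear sources. With minimum-phase mixing, finite variances and entropy rates, and at most one degenerate source, every global minimizer of the causal marginal entropy index separates. With noncausal separators, every index (3) satisfying (F1)–(F3) fails on some identifiable pair of sources. Within this class, no choice of nonlinearity or finite block length gives an index that is valid for all nonlinear sources.
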